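# Where Robust Constraint Qualifications Fail: A Complete Description for m Smooth Constraints in at Least m + 3 Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ robust inequality constraints in $n$ variables with $C^\infty$ data and compact uncertainty sets. To each of the Abadie, Kuhn–Tucker, Zangwill and Cottle constraint qualifications we attach the set of right-hand sides for which it fails at some feasible point. For $n\ge m+3$ we determine exactly which four subsets of $\mathbb R^m$ arise in this way: they are nested, the largest is $F_\sigma$, and the other three are Suslin sets. Every such quadruple is realized with convex uncertainty sets and affine dependence on the uncertain parameters. In these dimensions, therefore, each implication between the four qualifications can be strict for every right-hand side. We also prove that the description is false whenever $n\le m+2$.

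**Keywords** Robust optimization · Constraint qualification · Tangential subdifferential · Optimality condition · Suslin set

**Mathematics Subject Classification** 90C30 · 90C31 · 90C34 · 49J52

## 1 Introduction

In the worst-case approach to uncertain optimization, a decision must satisfy the constraints for all values of the uncertain parameters. This leads to feasible sets

$$S_b=\{x\in\mathbb R^n\mid g_j(x,v_j)\le b_j,\ \forall v_j\in V_j,\ j=1,\dots,m\},\qquad b\in\mathbb R^m. \tag{1}$$

Multiplier rules on such sets require a constraint qualification. Mashkoorzadeh, Movahedian and Nobakhtian [8] formulated robust versions of the Cottle, Zangwill, Kuhn–Tucker and Abadie conditions for compact sets $V_j$, and arranged them in the chain

$$\text{(CCQ)}\Longrightarrow\text{(ZCQ)}\Longrightarrow\text{(KTCQ)}\Longrightarrow\text{(ACQ)}. \tag{2}$$

The first condition is equivalent to that of Mangasarian and Fromovitz. Examples 2 and 3 of [8] separate the first three conditions. For problems without uncertainty, examples of this kind are classical (see [10]).

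Such examples concern one right-hand side, and in many settings the distinctions disappear when $b$ is perturbed. Spingarn and Rockafellar [12] showed that finitely many smooth constraints are regular for almost every $b$. Bolte, Hochart and Pauwels [5] obtained stronger conclusions for definable data. For one smooth robust constraint, the Sard theorems in [2,3] give (CCQ) for almost every $b$ if the uncertainty set is countable or is a compact manifold. Recently, Hamada, Hayano and Teramoto [6] compared the classical qualifications in generic parametric families of finitely many constraints. On the other hand, Whitney's phenomenon [13], together with the representation of $C^2$ functions as maxima of smooth families [11], shows that (CCQ) can fail on an interval of right-hand sides. This last observation does not tell whether the four conditions in (2) still agree for almost every $b$.

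We therefore ask how much can be added to (2) when $b$ varies. Let
$$E_A\subseteq E_{KT}\subseteq E_Z\subseteq E_C$$
be the sets of those $b$ for which the respective condition fails somewhere on $S_b$. We show that, for $C^\infty$ data and $n\ge m+3$, the only further restrictions are that $E_C$ is $F_\sigma$ and that the other three sets are Suslin. For instance, (ACQ) can hold at every feasible point for every $b$, while for every $b$ there is a point violating (KTCQ). We also show that $m+3$ is the least number of variables for which this description is true. To our knowledge, neither result has appeared before, even for $m=1$.

Several ingredients are classical. The function that carries a Cantor set of critical points onto an interval is of Whitney's type. The realization of Suslin sets as sets of exceptional values goes back to Mazurkiewicz and Sierpiński [9]. Lemma 2 below combines arguments from [1,4,14]. The new part of the construction is a device that destroys a chosen qualification on a prescribed $G_\delta$ set of critical points, preserves the weaker ones, and creates no other critical point.

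Section 2 fixes the notation, and Sect. 3 contains two lemmas on max functions. Section 4 gives the restrictions on the failure sets, and Sect. 5 proves that there are no others when $n\ge m+3$. Section 6 shows that this bound is sharp. An application to the Karush–Kuhn–Tucker (KKT) rule is given in Sect. 7.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$, $\mathbf 1=(1,\dots,1)\in\mathbb R^m$ and $H=\{z\in\mathbb R^m\mid\sum_jz_j=0\}$. *Smooth* means $C^\infty$, and *null* refers to Lebesgue measure. Every closed subset of a Euclidean space is the zero set of a nonnegative smooth function that is bounded together with its first two derivatives.

A *Suslin* (or analytic) set is a projection of a Borel subset of a Euclidean space. Every Suslin subset of $\mathbb R^m$ is the projection of a $G_\delta$ subset of $\mathbb R^m\times\{0,1\}^{\mathbb N}$, and some Suslin sets are not Borel [7, Sect. 14].

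**Definition 1** A function $\psi:\mathbb R^n\to\mathbb R$ is *locally weakly convex* if for each ball there is $M\ge0$ such that $\psi+M\|\cdot\|^2$ is convex on that ball.

The following facts are inherited from convex functions. The directional derivative $\psi'(x;\cdot)$ exists and is sublinear, so $\psi$ is tangentially convex. This derivative is the support function of the tangential subdifferential
$$\partial_T\psi(x)=\{p\mid\langle p,d\rangle\le\psi'(x;d),\ \forall d\}.$$
The map $\partial_T\psi$ is locally bounded and has closed graph. A finite maximum of locally weakly convex functions is locally weakly convex, and its subdifferential is the convex hull of the subdifferentials of the active functions.

The class contains the $C^2$ functions and is closed under addition. It is also closed under multiplication by nonnegative smooth functions, since locally $\psi$ is the maximum of a compact family of quadratic polynomials.

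For a closed set $S$ and $x\in S$, the cones of feasible, attainable and contingent directions are

$$\begin{aligned}
D(x;S)&=\{d\mid x+sd\in S\text{ for all small }s>0\},\\
A(x;S)&=\{d\mid \limsup_{s\downarrow0}\operatorname{dist}(x+sd,S)/s=0\},\\
T(x;S)&=\{d\mid \liminf_{s\downarrow0}\operatorname{dist}(x+sd,S)/s=0\}.
\end{aligned}$$

The last two cones are closed. By choosing nearest points, one sees that $A(x;S)$ agrees with the cone defined by paths in [8].

## 3 Max function

We call (1) a *smooth system* if each $V_j\subseteq\mathbb R^{q_j}$ is nonempty and compact and each $g_j$ is smooth on $\mathbb R^n\times\mathbb R^{q_j}$. Such data satisfy the assumptions $(A_1)$–$(A_4)$ of [8]. Put

$$\psi_j(x)=\max_{v\in V_j}g_j(x,v),\qquad V_j(x)=\{v\in V_j\mid g_j(x,v)=\psi_j(x)\},$$

and let $\Psi=(\psi_1,\dots,\psi_m)$. Each $\psi_j$ is locally weakly convex, and the classical theorem of Danskin gives

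$$\partial_T\psi_j(x)=\operatorname{co}\{\nabla_xg_j(x,v)\mid v\in V_j(x)\} \tag{3}$$

(see [11, Theorems 10.31 and 10.33]). The next lemma is a global form of the local converse in [11]. It allows us to construct the functions $\psi_j$ directly.

**Lemma 1** *Let $\psi:\mathbb R^n\to\mathbb R$ be locally weakly convex. There are a compact convex set $V\subseteq\mathbb R^{n+1}$ and a smooth function $g(x,v)$, affine in $v$, such that $\psi(x)=\max_{v\in V}g(x,v)$ for all $x$.*

*Proof* Let $(\chi_i)_{i\ge1}$ be a locally finite smooth partition of unity with compact supports, and put $N(x)=(1+\|x\|^2)^{1/2}$. Each $\chi_i\psi$ is locally weakly convex and compactly supported, and $N$ has a positive definite Hessian. Hence, for small $\varepsilon_i>0$, the function $\varepsilon_i\chi_i\psi+2^{-i}N$ is convex and $|\varepsilon_i\chi_i\psi|\le2^{-i}$.

The function $\omega=\sum_i\varepsilon_i\chi_i$ is smooth and positive. Moreover, $c=\omega\psi+N$ is convex, and $\|x\|-1\le c(x)\le\|x\|+2$. Thus every supporting affine function $\langle p,\cdot\rangle+s$ of $c$ has $\|p\|\le1$ and $s\ge-1$. The set
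$$V=\{(p,s)\mid \|p\|\le1,\ s\ge-1,\ \langle p,\cdot\rangle+s\le c\}$$
is compact and convex, and we may take
$$g(x,(p,s))=\frac{\langle p,x\rangle+s-N(x)}{\omega(x)}.\qquad\square$$

The second lemma is needed only in Sect. 6.

**Lemma 2** *Let $\psi:\mathbb R^n\to\mathbb R$ be locally weakly convex, and let $Y$ be the set of points $x$ with $0\in\partial_T\psi(x)$ and $\dim\partial_T\psi(x)\ge n-2$. Then $\psi(Y)$ is null.*

*Proof* We may restrict $Y$ to an open ball on which $c=\psi+M\|\cdot\|^2$ is convex and Lipschitz, say with constant $\ell$. The subgradient inequality gives
$$|\psi(x)-\psi(x')|\le M\|x-x'\|^2\qquad(x,x'\in Y).$$

Suppose that $n>2$. For each $x\in Y$, the image of $\partial c(x)$ under some projection $\pi$ onto $n-2$ coordinates contains a closed ball with rational centre $q$ and rational radius $\epsilon>0$. Divide $Y$ into countably many pieces according to $(\pi,q,\epsilon)$.

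Let $x,x'$ lie in one piece, and let $u$ be a unit vector in the direction of $\pi(x'-x)$. Choose $p\in\partial c(x)$ and $p'\in\partial c(x')$ with $\pi p=q+\epsilon u$ and $\pi p'=q-\epsilon u$. If $\pi^\perp$ is the complementary projection, monotonicity yields
$$0\le\langle p'-p,x'-x\rangle\le-2\epsilon\|\pi(x'-x)\|+2\ell\|\pi^\perp(x'-x)\|.$$
So each piece is a Lipschitz graph over a subset of the plane.

For every $n$, it now suffices to show that $f(X)$ is null whenever $X\subseteq[0,1]^2$ and $|f(a)-f(a')|\le M'\|a-a'\|^2$ on $X$. Extending $f$ by continuity, we may assume that $X$ is compact.

Fix a power $k$ of two. Call a dyadic square *full* if each of its $k^2$ equal subsquares meets $X$. In a full square of side $r$, any two points of $X$ are joined by at most $2k$ steps in $X$, each of length at most $3r/k$. So $f$ oscillates there by at most $18M'r^2/k$. The maximal full squares in $[0,1]^2$ have total area at most one, and hence contribute at most $18M'/k$ to the measure of $f(X)$.

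By the density theorem, the rest of $X$ is null. Its image is null too, since $f$ oscillates by at most $2M'r^2$ on any square of side $r$. Now let $k\to\infty$. $\square$

## 4 Constraint qualifications

For $x\in S_b$, let $J(x,b)=\{j\mid\psi_j(x)=b_j\}$ and

$$\begin{aligned}
G_0(x,b)&=\{d\mid\psi_j'(x;d)<0,\ \forall j\in J(x,b)\},\\
G'(x,b)&=\{d\mid\psi_j'(x;d)\le0,\ \forall j\in J(x,b)\}.
\end{aligned}$$

We have the standard inclusions

$$\operatorname{cl}G_0(x,b)\subseteq\operatorname{cl}D(x;S_b)\subseteq A(x;S_b)\subseteq T(x;S_b)\subseteq G'(x,b). \tag{4}$$

Following [8], we say that (CCQ), (ZCQ), (KTCQ) or (ACQ) holds at $(x,b)$ if $G'(x,b)$ equals the first, second, third or fourth set in (4), respectively. By sublinearity and separation,

$$\text{(CCQ) fails at }(x,b)\iff G_0(x,b)=\emptyset\iff0\in\operatorname{co}\bigcup_{j\in J(x,b)}\partial_T\psi_j(x). \tag{5}$$

The following elementary example shows that, at a single point, the last four cones in (4) are subject only to the evident restrictions.

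**Example 1** Let $D\subseteq A\subseteq T\subseteq G$ be nonempty closed cones, with $G$ convex. Put
$$S=D\cup\bigcup_{k\ge1}\{x\in A\mid\|x\|=1/k\}\cup\bigcup_{k\ge1}\{x\in T\mid\|x\|=1/k!\}.$$
The feasible, attainable and contingent cones of $S$ at $0$ are $D$, $A$ and $T$. Let $\rho\ge0$ be smooth with zero set $S$, and apply Lemma 1 to $\operatorname{dist}(\cdot,G)+\rho$. We obtain a smooth system with $m=1$, $S_0=S$ and $G'(0,0)=G$.

We now let the right-hand side vary.

**Definition 2** The *failure sets* $E_C$, $E_Z$, $E_{KT}$ and $E_A$ consist of those $b\in\mathbb R^m$ for which (CCQ), (ZCQ), (KTCQ) and (ACQ), respectively, fail at $(x,b)$ for some $x\in S_b$.

Throughout the rest of the paper we write
$$h(x,b)=\max_j(\psi_j(x)-b_j).$$

**Proposition 1** *For every smooth system, $E_A\subseteq E_{KT}\subseteq E_Z\subseteq E_C$. The set $E_C$ is $F_\sigma$, and the other three sets are Suslin.*

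*Proof* The inclusions follow from (4). By (5), (CCQ) fails at a feasible pair $(x,b)$ exactly when some $\lambda$ in the unit simplex satisfies
$$0\in\sum_j\lambda_j\partial_T\psi_j(x),\qquad\lambda_j(\psi_j(x)-b_j)=0\quad(j=1,\dots,m).$$
These pairs form a closed set, so its projection $E_C$ is $\sigma$-compact.

Next consider triples $(x,b,d)$ with $h(x,b)\le0$. The condition $d\in G'(x,b)$ is Borel. The function $(u,b)\mapsto\operatorname{dist}(u,S_b)$ is lower semicontinuous, and the limits defining $A$ and $T$ may be taken over rational $s$. Hence the conditions $d\in A(x;S_b)$ and $d\in T(x;S_b)$ are Borel.

For a closed ball $U$, the cone $D(x;S_b)$ meets $U$ if and only if there are $k\in\mathbb N$ and $d'\in U$ with $h(x+sd',b)\le0$ for all $s\in[0,1/k]$. Since $U$ is compact, this is an $F_\sigma$ condition on $(x,b)$. Using rational balls, we see that the condition $d\in\operatorname{cl}D(x;S_b)$ is Borel. Thus $E_Z$, $E_{KT}$ and $E_A$ are projections of Borel sets. $\square$

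## 5 Prescribed failure sets

We first treat one compact set of right-hand sides and one qualification. Identify $\mathbb R^{m+3}$ with $\mathbb R^3\times H\times\mathbb R$. Points are written $x=(y,z,t)=(w,t)$, and directions are written $d=(\eta,\zeta,\tau)$. The unit vectors of the $y_1$-axis and the $t$-axis are $e_1$ and $e_t$.

**Proposition 2** *Let $B\subseteq\mathbb R^m$ be compact, let $E\subseteq B$ be Suslin, and let $Q$ be one of the symbols $Z$, $KT$, $A$. There are a locally weakly convex function $\Phi$ on $\mathbb R^{m+3}$, a compact set $L\subseteq[0,1]^3\times H$ and a set $P\subseteq L$ such that the constraints*
$$\psi_j(x)=z_j+\Phi(x),\qquad j=1,\dots,m,$$
*have the following properties.*

(i) *$\Psi(L\times\{0\})=B$ and $\Psi(P\times\{0\})=E$.*

(ii) *$\Phi'(x;-e_t)\le0$ for all $x$, with strict inequality outside $L\times\{0\}$.*

(iii) *If $\bar x\in L\times\{0\}$ and $\bar x\in S_b$, then (CCQ) fails at $(\bar x,b)$ if and only if $b=\Psi(\bar x)$.*

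(iv) *If $\bar x\in(L\setminus P)\times\{0\}$, then (ZCQ) holds at $(\bar x,\Psi(\bar x))$.*

(v) *Let $\bar x\in P\times\{0\}$ and $b=\Psi(\bar x)$. Then at $(\bar x,b)$:*

- *if $Q=Z$, (ZCQ) fails and (KTCQ) holds;*
- *if $Q=KT$, (KTCQ) fails and (ACQ) holds;*
- *if $Q=A$, (ACQ) fails. Moreover, $\Phi'(\bar x;\cdot)=0$, and there are $c>0$ and $\gamma>1$ such that $t\le c\|x-\bar x\|^\gamma$ for all $x\in S_b$ near $\bar x$.*

*Proof* **Step 1: coding the right-hand sides.** Let $\mathcal C\subseteq[0,1]$ be the self-similar Cantor set with first generation
$$[0,\tfrac15],\quad[\tfrac4{15},\tfrac7{15}],\quad[\tfrac8{15},\tfrac{11}{15}],\quad[\tfrac45,1].$$
Its intervals of generation $l$ have length $r_l=5^{-l}$ and are at least $r_l/3$ apart. Their midpoints are at distance $r_l/30$ from $\mathcal C$.

Each cube in the construction of $K=\mathcal C^3$ has 64 children. Label the children $I$ of each cube bijectively by pairs
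$$(\nu(I),\iota(I))\in\{0,\dots,31\}\times\{0,1\}.$$
For a cube $I$ of generation $l$, let $\chi_I$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. We take it equal to one on the $r_l/20$-neighbourhood of $I$ and supported in the $r_l/10$-neighbourhood. Define
$$F_0=\sum_{l\ge1}32^{-l}\sum_{I\text{ of generation }l}\nu(I)\chi_I.$$
The $l$-th term has $C^2$ norm $O((25/32)^l)$, so $F_0$ is $C^2$.

Choose $R>0$ with $B\subseteq H+[-R,R]\mathbf 1$, and put $F=R(2F_0-1)$. Let $\alpha=\log32/\log5\in(2,3)$. If $\bar y\in K$ and $\|y-\bar y\|\le r_l/20$, the first $l$ terms of $F_0$ agree at $y$ and $\bar y$. Since $32^{-l}=r_l^\alpha$, it follows that

$$F(y)-F(\bar y)=O(\|y-\bar y\|^\alpha)\qquad(\bar y\in K). \tag{6}$$

For $y\in K$, let $\iota(y)\in\{0,1\}^{\mathbb N}$ be the sequence of second labels of the cubes containing $y$. The first labels form a base 32 expansion of $F_0(y)$. Hence
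$$\Theta(y,z)=(z+F(y)\mathbf 1,\ \iota(y))$$
maps $K\times H$ continuously onto $(H+[-R,R]\mathbf 1)\times\{0,1\}^{\mathbb N}$.

Choose a $G_\delta$ set $\mathcal G\subseteq\mathbb R^m\times\{0,1\}^{\mathbb N}$ with projection $E$, and put
$$L=\Theta^{-1}(B\times\{0,1\}^{\mathbb N}),\qquad P=\Theta^{-1}(\mathcal G).$$
Then $L$ is compact, and $P\subseteq L$ is $G_\delta$ in $\mathbb R^3\times H$.

**Step 2: switching functions.** Write $P=\bigcap_{k\ge1}U_k$ with $U_k$ open in $\mathbb R^3\times H$. Choose smooth functions $u_k\ge0$ with bounded $C^2$ norm and $\{u_k>0\}=U_k$, and set $\sigma_k=u_1\cdots u_k$. Scaling the $u_k$ successively, we arrange that $u_k\le1/(32k)$ and that the first two derivatives of each $\sigma_k$ have norm at most one. Then

$$P=\{w\mid\sigma_k(w)>0,\ \forall k\},\qquad\sigma_{k+1}\le\frac{\sigma_k}{32(k+1)}. \tag{7}$$

If $w\notin P$, only finitely many $\sigma_k(w)$ are nonzero.

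Take a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[1/2,4]$ and has compact support in $(1/4,8)$. Define the finite sums
$$\theta_l(w)=\sum_k\chi\big(\sigma_k(w)/\sqrt{r_l}\big).$$
By (7), at each point at most one of the arguments lies in the support of $\chi$. Thus $0\le\theta_l\le1$, and the first and second derivatives of $\theta_l$ are $O(r_l^{-1/2})$ and $O(r_l^{-1})$. Furthermore,

$$\bar w\in P\ \Longrightarrow\ \theta_l=1\text{ on }\{\|w-\bar w\|\le2r_l\}\text{ for infinitely many }l. \tag{8}$$

Indeed, for each large $k$ choose $l$ with $1\le\sigma_k(\bar w)/\sqrt{r_l}<\sqrt5$. On the ball in (8), the quotient $\sigma_k/\sqrt{r_l}$ differs from its value at $\bar w$ by at most $2\sqrt{r_l}$.

**Step 3: obstacles.** Fix $\beta\in(2,\alpha)$ and put $\varepsilon=(\beta-2)/4$. If $Q=A$, set $W=0$. Otherwise let
$$\delta_l=\begin{cases}r_l/300,&Q=KT,\\ r_l^{1+\varepsilon}/300,&Q=Z.\end{cases}$$
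In the $(y_1,y_2)$-plane, a *disc of order $l$* is an open disc of radius $7\delta_l/5$ centred at
$$(\mu,\ 3i\delta_l)\qquad\text{or}\qquad(\mu+3\delta_l,\ (3i+\tfrac32)\delta_l),$$
where $i\in\mathbb Z$ and $\mu$ is the midpoint of an interval of generation $l$. Its *core* is the concentric closed disc of radius $\delta_l$.

The discs attached to $\mu$ lie in the strip $|y_1-\mu|<r_l/60$. Consequently all the discs are pairwise disjoint, and

$$\operatorname{dist}(y_1,\mathcal C)\ge r_l/60\quad\text{on every disc of order }l. \tag{9}$$

Every line with slope at most $1/12$ in absolute value meets a core attached to $\mu$. Indeed, if it misses the cores of the first column, its height at $y_1=\mu$ is within $\delta_l/2$ of some $(3i+\frac32)\delta_l$. Its height at $y_1=\mu+3\delta_l$ is then within $3\delta_l/4$ of that number.

On each disc place a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to one on the core and supported within distance $6\delta_l/5$ of the centre. Let $\varphi_l(y_1,y_2)$ be the sum of the bumps of order $l$, and define
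$$W(w)=\sum_{l\ge1}r_l^\beta\,\theta_l(w)\,\varphi_l(y_1,y_2).$$
The $l$-th term has $C^2$ norm $O(r_l^\beta\delta_l^{-2})=O(r_l^{2\varepsilon})$. Thus $W$ is a nonnegative $C^2$ function. It vanishes on $K\times H$, and at each point at most one of its terms is nonzero.

Let $\bar w\in L$. If the $l$-th term is nonzero at $w$, then by (9) and the definition of $\theta_l$,

$$W(w)\le r_l^\beta,\qquad r_l\le60\|w-\bar w\|,\qquad\tfrac14\sqrt{r_l}<\sigma_i(w)<8\sqrt{r_l}\ \text{ for some }i. \tag{10}$$

Suppose that $\bar w\notin P$. For $w$ close to $\bar w$, the index $i$ in (10) cannot be one of the finitely many indices with $\sigma_i(\bar w)>0$. Hence $\sqrt{r_l}<4\sigma_i(w)\le4\|w-\bar w\|$, and so

$$W(w)=O(\|w-\bar w\|^{2\beta})\qquad(\bar w\in L\setminus P). \tag{11}$$

**Step 4: the constraints.** Let $\rho\ge0$ be smooth on $\mathbb R^3\times H$ with zero set $L$. Put
$$\kappa(w,t)=\begin{cases}t_+,&Q\in\{Z,KT\},\\ \sum_{k\ge1}2^{-k}(t-\sigma_k(w))_+,&Q=A,\end{cases}$$
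and define
$$\Phi(x)=F(y)+\operatorname{sgn}(t)|t|^\beta+\rho(w)t+W(w)+\kappa(w,t).$$
The first four terms are $C^2$, and $\kappa+\|w\|^2/2$ is convex. So $\Phi$ is locally weakly convex.

The function $\kappa$ is nondecreasing in $t$ and vanishes for $t\le0$. Thus $\Phi(w,0)=F(y)$ on $L$, and (i) follows from Step 1. Also
$$\Phi'(x;-e_t)\le-\beta|t|^{\beta-1}-\rho(w),$$
which proves (ii).

Fix $\bar x=(\bar w,0)$ with $\bar w=(\bar y,\bar z)\in L$. Since $\rho(w)=O(\|w-\bar w\|^2)$, estimate (6) gives

$$\Phi(x)-\Phi(\bar x)=\operatorname{sgn}(t)|t|^\beta+W(w)+\kappa(w,t)+O(\|x-\bar x\|^\alpha). \tag{12}$$

The gradients of $W$ and $\sigma_k$ vanish at the zeros of these functions. The series for $\kappa$ can be differentiated termwise in each direction, by dominated convergence. Therefore
$$\Phi'(\bar x;d)=a\tau_+,\qquad\psi_j'(\bar x;d)=\zeta_j+a\tau_+,$$
where $a=0$ if $Q=A$ and $\bar w\in P$, and $a>0$ in all other cases.

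If some constraint is inactive at $(\bar x,b)$, there is $\zeta\in H$ with $\zeta_j<0$ for all active $j$, and (CCQ) holds. If all constraints are active, then $\sum_j\psi_j'(\bar x;d)\ge0$ for every $d$, and (CCQ) fails. This proves (iii).

From now on, $b=\Psi(\bar x)$. Then

$$G'(\bar x,b)=\{d\mid\zeta=0,\ a\tau\le0\}. \tag{13}$$

Adding the constraints shows that every feasible point satisfies $\Phi(x)\le\Phi(\bar x)$. For points with $z=\bar z$, this inequality is also sufficient for feasibility.

Call $d$ *downward* if $\zeta=0$ and $\tau<0$. When $a>0$, the downward directions are dense in $G'(\bar x,b)$. If $\bar w\notin P$ and $d$ is downward, (11) and (12) give
$$\Phi(\bar x+sd)-\Phi(\bar x)=-|\tau|^\beta s^\beta+o(s^\beta).$$
Hence $d\in D(\bar x;S_b)$, and (iv) follows.

**Step 5: the points of $P$.** Let $\bar w\in P$. Denote by $\mu_l$ the midpoint of the interval of generation $l$ containing $\bar y_1$. Then
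$$r_l/30\le|\mu_l-\bar y_1|\le r_l/2.$$

*Case $Q=A$.* By (12), feasible points near $\bar x$ satisfy $t_+^\beta=O(\|x-\bar x\|^\alpha)$. This is the estimate in (v), with $\gamma=\alpha/\beta$. It shows that $e_t\notin T(\bar x;S_b)$. Since $a=0$, (13) gives $e_t\in G'(\bar x,b)$, and (ACQ) fails.

*Case $Q=KT$.* Let $l$ run through the indices in (8). Replace the first two coordinates of $\bar x$ by a nearest centre of the form $(\mu_l,3i\delta_l)$, and call the resulting point $x_l$. Then $r_l/30\le\|x_l-\bar x\|\le r_l$. On the ball of radius $\delta_l$ about $x_l$, we have $W=r_l^\beta$ and $|t|\le\delta_l$. By (12), this ball misses $S_b$ for large $l$.

Along a subsequence, $(x_l-\bar x)/\|x_l-\bar x\|$ converges to a vector $d\in G'(\bar x,b)$, and
$$\operatorname{dist}(\bar x+\|x_l-\bar x\|d,\ S_b)\ge r_l/300-o(r_l).$$
Thus $d\notin A(\bar x;S_b)$, and (KTCQ) fails.

To prove (ACQ), fix a downward $d$ and put
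$$s_k=\sigma_k(\bar w)\sigma_{k+1}(\bar w),\qquad w_k=\bar w+s_k(\eta,0).$$
We claim that $W(w_k)=o(s_k^\beta)$. Otherwise, along a subsequence, (10) holds at $w_k$ with $r_l$ comparable to $s_k$. For the corresponding index $i$,
$$|\sigma_i(w_k)-\sigma_i(\bar w)|=O(s_k)=o(\sqrt{r_l}).$$
So $\sigma_i(\bar w)^2/s_k$ stays bounded away from zero and infinity. But by (7), this ratio is at least $32(k+1)$ if $i\le k$, and at most $1/(32(k+1))$ if $i>k$. This contradiction proves the claim.

By (12), $\bar x+s_kd$ is feasible for large $k$. Hence $T(\bar x;S_b)$ contains all downward directions, and (ACQ) holds.

*Case $Q=Z$.* For infinitely many $l$ satisfying (8), the numbers $\mu_l-\bar y_1$ have the same sign. Let $e=\pm e_1$ have this sign, so that $e\in G'(\bar x,b)$.

Suppose that $\|d-e\|\le1/20$. The planar projection of the ray $\bar x+sd$ has slope at most $1/19$ in absolute value, and it crosses the whole strip about $\mu_l$ before time $r_l$. It therefore meets a core of order $l$ at some time $s\in(0,r_l)$. At that point $W=r_l^\beta$ and $|t|\le r_l/20$. By (12), the point is infeasible for large $l$. Thus no such $d$ belongs to $D(\bar x;S_b)$, and (ZCQ) fails.

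To prove (KTCQ), fix a downward $d$. Whenever the planar projection of $\bar x+sd$ meets the support of a bump, replace its chord in that disc by a smooth detour. We take the detour inside the disc, outside the support of the bump, and equal to the chord near its ends. The other coordinates are unchanged.

This gives an arc $x(s)=\bar x+sd+\xi(s)$ along which $W=0$. In a disc of order $l$ we have $\|\xi(s)\|\le3\delta_l$, so (9) yields

$$\|\xi(s)\|\le c'\operatorname{dist}(\bar y_1+s\eta_1,\mathcal C)^{1+\varepsilon}=O(s^{1+\varepsilon}) \tag{14}$$

for a constant $c'$. By (12), $x(s)$ is feasible for all small $s>0$. Hence $A(\bar x;S_b)$ contains all downward directions, and (KTCQ) holds. $\square$

**Remark 1** The paths in the definition of attainable directions in [8] need not be continuous. The construction does not rely on this. The arcs above are smooth wherever $\bar y_1+s\eta_1\notin\mathcal C$, and by (14) they are differentiable at all other times. So Proposition 2 remains true if (KTCQ) is defined by the closure of the cone of tangents to differentiable feasible arcs.

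We can now prove the main result.

**Theorem 1** *Let $m\ge1$ and $n\ge m+3$. For subsets $X_A,X_{KT},X_Z,X_C$ of $\mathbb R^m$, the following assertions are equivalent.*

(i) *They are the failure sets $E_A,E_{KT},E_Z,E_C$ of a smooth system of $m$ constraints on $\mathbb R^n$.*

(ii) *They are the failure sets of such a system in which each $V_j\subseteq\mathbb R^{n+1}$ is convex, each $g_j$ is affine in $v_j$, and a strictly feasible point exists for every $b$.*

(iii) *$X_A\subseteq X_{KT}\subseteq X_Z\subseteq X_C$, the set $X_C$ is $F_\sigma$, and the other three sets are Suslin.*

*Proof* Clearly (ii) implies (i), and (i) implies (iii) by Proposition 1. Assume (iii). It suffices to treat $n=m+3$, because additional variables that do not appear in the constraints multiply all the cones in (4) by the same Euclidean space.

Write $X_C=\bigcup_kB_k$ with $B_k$ compact. For every $k$ and every $Q\in\{Z,KT,A\}$, apply Proposition 2 with $B=B_k$ and $E=X_Q\cap B_k$. Enumerate the resulting triples as $(\Phi_i,L_i,P_i)$, and translate the $i$-th triple by $(4i,0,0)$ in the variable $y$.

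Take a smooth function $\mathbb R^3\to[0,1]$ that equals one near $[0,1]^3$ and is supported in $(-1,2)^3$. Let $\omega_i$ be its translate by $(4i,0,0)$. Define
$$\Phi(x)=\sum_i\omega_i(y)\Phi_i(x)+\Big(1-\sum_i\omega_i(y)\Big)t,\qquad\psi_j(x)=z_j+\Phi(x).$$
The supports of the $\omega_i$ are disjoint and locally finite, so the $\psi_j$ are locally weakly convex. Lemma 1 provides sets $V_j$ and functions $g_j$ of the required form. Outside the supports of the $\omega_i$ we have $\psi_j=z_j+t$, which gives strictly feasible points for every $b$.

If $x\notin\bigcup_iL_i\times\{0\}$, then $\psi_j'(x;-e_t)<0$ for all $j$ by Proposition 2(ii). So all four qualifications hold at $(x,b)$ whenever $x\in S_b$. Near $L_i\times\{0\}$ we have $\Phi=\Phi_i$, and the qualifications are local properties. Parts (i) and (iii)–(v) of Proposition 2 therefore give
$$E_C=X_C,\quad E_Z=X_Z\cup X_{KT}\cup X_A,\quad E_{KT}=X_{KT}\cup X_A,\quad E_A=X_A.$$
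Since the prescribed sets are nested, (ii) follows. $\square$

**Example 2** Let $m=1$ and $n=4$, and take $X_A=\emptyset$ and $X_{KT}=X_Z=X_C=\mathbb R$. We obtain one smooth robust constraint for which (ACQ) holds at all feasible pairs, while every $S_b$ contains a point violating (KTCQ). The quadruples $(\emptyset,\emptyset,\mathbb R,\mathbb R)$ and $(\emptyset,\emptyset,\emptyset,\mathbb R)$ do the same for the other two implications in (2).

**Example 3** In the same dimensions, take $X_C=\mathbb R$ and let the other three sets equal a null dense $G_\delta$ set. Then (ZCQ) holds throughout $S_b$ for almost every $b$, although even (ACQ) fails for a residual set of $b$.

## 6 The number of variables

With fewer than $m+3$ variables, the failure sets obey an additional restriction.

**Theorem 2** *Consider a smooth system with $n\le m+2$. If $E_C$ is bounded and $E_A$ is null, then $E_A$ is contained in a countable union of compact null sets. In particular, $E_A$ is meagre.*

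*Proof* Put
$$\Gamma(x)=\operatorname{co}\bigcup_{j=1}^m\partial_T\psi_j(x),\qquad\Sigma=\{x\mid0\in\Gamma(x)\}.$$
The map $\Gamma$ is locally bounded and has closed graph, so $\Sigma$ is closed.

Suppose that $0\in\operatorname{co}\bigcup_{j\in J}\partial_T\psi_j(x)$ for a proper subset $J$ of $\{1,\dots,m\}$. By (5), $E_C$ then contains every $b$ with $b_j=\psi_j(x)$ for $j\in J$ and $b_j>\psi_j(x)$ for $j\notin J$. This contradicts the boundedness of $E_C$, and we draw two conclusions.

First, a qualification can fail at $(x,b)$ only if $x\in\Sigma$ and $b=\Psi(x)$. Second, in every relation

$$\sum_j\lambda_jp_j=0,\qquad p_j\in\partial_T\psi_j(x),\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j=1, \tag{15}$$

all $\lambda_j$ are positive and the $p_j$ are affinely independent. Indeed, otherwise Carathéodory's reduction would remove an index. Thus the $p_j$ span a space of dimension $m-1$.

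Let $\Sigma_1=\{x\in\Sigma\mid\dim\Gamma(x)\ge m\}$ and $\Sigma_0=\Sigma\setminus\Sigma_1$. If $x\in\Sigma_0$, the vectors in any relation (15) span the same space as $\Gamma(x)$. Since all $\lambda_j$ are positive,

$$G'(x,\Psi(x))=\{p_1,\dots,p_m\}^\perp\qquad(x\in\Sigma_0). \tag{16}$$

We next isolate two null sets. The set $\Sigma_1$ is $F_\sigma$, because for each $k$ the existence of $m$ vectors in $\Gamma(x)$ with Gram determinant at least $1/k$ is a closed condition. Hence $\Psi(\Sigma_1)$ is $\sigma$-compact.

Fix $z\in H$. If $x\in\Sigma_1$ and $\Psi(x)=z+c\mathbf 1$, then $h(x,z)=c$, and the subdifferential of $h(\cdot,z)$ at $x$ is $\Gamma(x)$. This set contains zero and has dimension at least $m\ge n-2$. By Lemma 2, such numbers $c$ form a null set. Fubini's theorem shows that $\Psi(\Sigma_1)$ is null.

Let $\mathcal M$ be the set of those $b$ for which $h(\cdot,b)$ has a local minimum with value zero. Bounding the minimizer and fixing the radius of minimality shows that $\mathcal M$ is $F_\sigma$. A function on $\mathbb R^n$ has only countably many local minimum values, so $\mathcal M$ meets each line $z+\mathbb R\mathbf 1$ in a countable set. Hence $\mathcal M$ is null.

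For $e\in\mathbb Q^n$, rational $r>0$ and $k\in\mathbb N$, let $Y=Y(e,r,k)$ consist of the points $x\in\Sigma_0$ with $\|x\|\le k$ that satisfy both of the following conditions:

- some $d\in G'(x,\Psi(x))$ has $\|d-e\|\le r$;
- $h(x+sd',\Psi(x))>0$ whenever $0<s<1/k$ and $\|d'-e\|<2r$.

Every $x\in\Sigma_0$ for which (ACQ) fails at $(x,\Psi(x))$ lies in one of these sets. Therefore

$$E_A\subseteq\Psi(\Sigma_1)\cup\bigcup_{e,r,k}\Psi(\operatorname{cl}Y(e,r,k)).$$

It remains to show that each compact set $\Psi(\operatorname{cl}Y)$ is null. Let $x\in\Sigma_0\cap\operatorname{cl}Y$, and take $x_i\in Y$ converging to $x$. For each $i$, choose a direction $d_i$ as in the first condition and a relation (15) at $x_i$. After passing to a subsequence, $d_i\to d$ and the relations converge to a relation (15) at $x$. By (16), $d\in G'(x,\Psi(x))$. Also $\|d-e\|\le r$, and by continuity $h(\cdot,\Psi(x))\ge0$ on the open set
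$$O=\{x+sd'\mid0<s<1/k,\ \|d'-e\|<2r\}.$$

If $d\notin T(x;S_{\Psi(x)})$, then $\Psi(x)\in E_A$. Otherwise $O$ contains a feasible point. That point is a local minimizer of $h(\cdot,\Psi(x))$ with value zero, so $\Psi(x)\in\mathcal M$. Since $\operatorname{cl}Y\subseteq\Sigma$, we obtain
$$\Psi(\operatorname{cl}Y)\subseteq E_A\cup\mathcal M\cup\Psi(\Sigma_1),$$
and the set on the right is null. $\square$

**Corollary 1** *For every $m\ge1$, the description of the failure sets in Theorem 1 is valid if and only if $n\ge m+3$.*

*Proof* Let $X_C=[0,1]^m$, and let $X_A=X_{KT}=X_Z$ be a null $G_\delta$ subset of this cube that is dense in it. These sets satisfy Theorem 1(iii). By Baire's theorem $X_A$ is not meagre, so Theorem 2 excludes them when $n\le m+2$. $\square$

## 7 Application to optimality conditions

For a differentiable objective $f$, the multiplier rule in [8, Theorem 3(iii)] takes the form

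$$0\in\nabla f(\bar x)+\operatorname{cl}\operatorname{cone}\{\nabla_xg_j(\bar x,v)\mid j\in J(\bar x,b),\ v\in V_j(\bar x)\}, \tag{17}$$

where cone denotes the convex conical hull, including the origin. The right-hand sides for which this rule is not a necessary condition can also be prescribed.

**Theorem 3** *Let $n\ge m+3$ and let $E\subseteq\mathbb R^m$ be Suslin. There is a smooth system, with convex uncertainty sets and affine dependence on the uncertain parameters, for which the following assertions hold.*

(i) *If $b\notin E$, then (17) holds at every local minimizer on $S_b$ of every Fréchet differentiable function.*

(ii) *If $b\in E$, then some convex $C^1$ function, depending on $b$, has a strict local minimizer on $S_b$ at which (17) fails.*

*Proof* Take the system constructed in Theorem 1 for $X_A=X_{KT}=X_Z=E$ and $X_C=\mathbb R^m$.

(i) At a local minimizer, $\langle\nabla f(\bar x),d\rangle\ge0$ on $T(\bar x;S_b)=G'(\bar x,b)$. By (3) and the bipolar theorem, this is (17).

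(ii) There is a point $\bar x$ with $\Psi(\bar x)=b$ to which the case $Q=A$ of Proposition 2(v) applies. With the constants given there, the function
$$f(x)=-t+(c+1)\|x-\bar x\|^\gamma$$
is convex and $C^1$, and $\bar x$ is a strict local minimizer of $f$ on $S_b$. Since $\Phi'(\bar x;\cdot)=0$, formula (3) shows that all active gradients are orthogonal to $e_t$. But $\nabla f(\bar x)=-e_t$, so (17) fails. $\square$

In particular, for $n\ge m+3$, the set of right-hand sides for which (17) is valid for all convex $C^1$ objectives need not be Borel.

## 8 Conclusion

For smooth robust systems of $m$ constraints in at least $m+3$ variables, the failure sets of the Cottle, Zangwill, Kuhn–Tucker and Abadie qualifications are restricted only by the chain (2) and by their descriptive complexity. In these dimensions no implication in (2) has a converse for generic right-hand sides, even with convex uncertainty sets and affine uncertainty. The bound $m+3$ is sharp. We have not determined all possible quadruples for $n\le m+2$, nor the least number of uncertain parameters needed in Theorem 1.
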